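\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}[theorem]{Algorithm}
\newcommand{\FF}{\mathcal F}
\newcommand{\VV}{\mathcal V}
\newcommand{\WW}{\mathcal W}
\newcommand{\YY}{\mathcal Y}
\newcommand{\ZZ}{\mathcal Z}
\newcommand{\PP}{\mathcal P}
\newcommand{\LL}{\mathcal L}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\QAP}{\textbf{QAP}}
\newcommand{\DNN}{\textbf{DNN}}
\newcommand{\rPRSM}{\textbf{rPRSM}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\kvec}{vec}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}

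\title{Iteration Complexity and Scaling of the Restricted Dual\\ Peaceman-Rachford Splitting Method for \QAP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\begin{abstract}
We bound the number of iterations that the restricted dual Peaceman-Rachford splitting method, \rPRSM, needs on the doubly nonnegative, \DNN, relaxation of a quadratic assignment problem, \QAP, of order $n$. On every instance, the averaged iterates reach accuracy $\epsilon$, relative to an explicit scale of the data, in $O(n^2/\epsilon)$ iterations. A diagonal scaling computed from the data lowers this to $O(n^{3/2}/\epsilon)$. Both bounds are tight up to a factor $\log(1/\epsilon)$, whatever penalty parameter is used. The upper bounds rest on an a priori estimate for every entry of an optimal multiplier.
\end{abstract}

\section{Introduction}

We turn the convergence theorem of Graham, Hu, Im, Li and Wolkowicz \cite{GHILW} for \rPRSM\ into an explicit and nearly tight complexity bound. We also give a scaled version of the method whose worst case is better by a factor of order $\sqrt n$.

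The \QAP\ asks for the cheapest placement of $n$ facilities at $n$ locations, given flows $A$, distances $B$ and linear costs $C$. Its \DNN\ relaxation is the facially reduced semidefinite relaxation of \cite{ZKRW} with nonnegativity added. Oliveira, Wolkowicz and Xu \cite{OWX} solve it by splitting the semidefinite from the polyhedral constraints, and such splittings now drive exact solvers, e.g., \cite{QUADS}. Graham et al.\ show that the diagonal and the first row and column of some optimal multiplier are known in advance, except for the corner entry \cite[Theorem 2.11]{GHILW}. Their main theorem states that the strictly contractive Peaceman-Rachford method still converges when these entries are frozen \cite[Theorem 3.2]{GHILW}. It gives no rate. The journal version \cite{GHILW2} puts further redundant constraints into the subproblems.

Two kinds of rates are available for related methods. The first kind is local. Splitting methods converge linearly near a strictly complementary solution \cite{KJY,DLY}, and eventual rates for exact Boolean moment relaxations appear in \cite{Kang}. These results do not bound the time needed to reach the local regime. The second kind is the ergodic $O(1/k)$ estimate of He, Liu, Wang and Yuan \cite{HLWY}, see also \cite{GJH}. Its constant involves the size of a reference multiplier. For the \QAP, the complexity is therefore decided by the roughly $n^4$ multiplier entries that \cite{GHILW} leaves undetermined. We know of no earlier estimate of their correct order, and of no iteration lower bound for this relaxation.

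\subsection{Background}

A \emph{cell} $p=(i,a)$, also written $ia$, consists of a facility (row) $i$ and a location (column) $a$. Two distinct cells form a \emph{gangster pair} if they share a row or a column. Otherwise they are \emph{compatible}. Vectors and symmetric matrices of order $n^2+1$ are indexed by $0$ and the cells. For symmetric $A,B$, the \QAP\ minimizes $\ip{AXB-2C}{X}=y^TLy$ over permutation matrices $X$, where
\begin{equation}\label{eq:L}
y=\begin{pmatrix}1\\ \kvec X\end{pmatrix},\qquad
L=\begin{bmatrix}0&-(\kvec C)^T\\-\kvec C&B\otimes A\end{bmatrix}.
\end{equation}
Our upper bounds do not use the Kronecker structure, so we allow any symmetric $L$. Let $\VV$ be the space of all $(y_0,\kvec X)$ such that every row and column sum of $X$ equals $y_0$. Put
\begin{align*}
\YY&=\{Y:\ Y_{00}=1,\ Y_{pq}=0\text{ for all gangster pairs},\ 0\le Y\le1\},\\
\FF&=\{Y\in\YY:\ Y\succeq0,\ \range Y\subseteq\VV\}.
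\end{align*}
The \DNN\ relaxation is
\begin{equation}\label{eq:DNN}
p^*=p^*(L)=\min\{\ip LY:\ Y\in\FF\}.
\end{equation}
With $J=I-\mathbf 1\mathbf 1^T/n$ and $\hat y=(1,\mathbf 1/n)$, the average of $yy^T$ over all permutations is the \emph{barycenter} \cite{ZKRW}
\begin{equation}\label{eq:bary}
\widehat Y=\hat y\hat y^T+\tfrac1{n-1}\bigl(0\oplus (J\otimes J)\bigr),\qquad \range\widehat Y=\VV .
\end{equation}

We measure the data as follows. Nonnegative vectors $r,r'\in\mathbb R^n$ are \emph{loads} for $L$ if, for every lifted permutation $y$ and every cell,
\begin{equation}\label{eq:load}
(|L|y)_{ia}\le\alpha_{ia}:=\min\{r_i,r'_a\}.
\end{equation}
Here $|L|$ is taken entrywise. The \emph{total load} is $\Gamma=\sum_ir_i+\sum_ar'_a$. For \eqref{eq:L}, one choice that takes $O(n^2)$ operations is
\[
r_i=\max_a|C_{ia}|+\max_{a,b}|B_{ab}|\sum_j|A_{ij}|,\qquad
r'_a=\max_i|C_{ia}|+\max_{i,j}|A_{ij}|\sum_b|B_{ab}|.
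\]
Thus a load bounds the cost that one facility, or one location, can incur.

\subsubsection{Further Notation}

We write $L(u,v)=u^TLv$, and likewise for other matrices. The unit vectors are $e_0$ and $e_p$, and $E_{00}=e_0e_0^T$. The Frobenius norm is $\|\cdot\|$ and the entrywise $\ell_1$-norm is $\|\cdot\|_1$. As in \cite{GHILW}, $\ZZ_0$ is the space of symmetric matrices that vanish on the \emph{arrow}, i.e., at $(p,p)$, $(0,p)$ and $(p,0)$ for all cells $p$. The projection onto $\ZZ_0$ is $\PP$, and $\ZZ_A=\ZZ_0-L$. Constants in $O(\cdot)$ are absolute, while those in $O_\gamma(\cdot)$ and $\Omega_\gamma(\cdot)$ depend only on the relaxation parameter $\gamma$.

\subsection{Contributions and Outline}

In Section \ref{sec:DNN} we show that fixing the assignment $(i,a)$ raises $p^*$ by at most $O(r_i+r'_a+\Gamma/n)$. From this we derive the entrywise multiplier estimate, Theorem \ref{thm:mult}. Section \ref{sec:alg} presents the scaled method, proves that its iterates converge, and proves our main result, Theorem \ref{thm:main}: accuracy $\epsilon\Gamma$ takes $O_\gamma(n^{3/2}/\epsilon)$ iterations with scaling, and $O_\gamma(n^2/\epsilon)$ without it. No uniqueness, nondegeneracy or complementarity assumption is made. Section \ref{sec:worst} shows that neither exponent of $n$ can be lowered, even for instances of the form \eqref{eq:L} whose relaxation is exact.

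\section{The \DNN\ Relaxation}\label{sec:DNN}

\subsection{Dual Certificates}

Call $y$ \emph{stochastic} if $y\in\VV$, $y\ge0$ and $y_0=1$. Call it \emph{substochastic} if it lies between $0$ and a stochastic vector. This includes all unit vectors, and all $(1,\kvec X)$ where $X\ge0$ has row and column sums at most one. By Birkhoff's theorem, \eqref{eq:load} holds for substochastic $y$. Hence, for $v_0=0$ and $\alpha(v):=\sum_p\alpha_p|v_p|$,
\begin{equation}\label{eq:alpha}
|L(v,y)|\le\alpha(v)\ \text{ for substochastic }y,\qquad |L(v,v')|\le\alpha(v)\|v'\|_1\ \text{ for all }v'.
\end{equation}
Each column $Ye_p$ of $Y\in\FF$ is $Y_{0p}$ times a stochastic vector. Therefore
\begin{equation}\label{eq:range}
|\ip LY-L_{00}|\le2\sum_p\alpha_pY_{0p}\le\Gamma\qquad(Y\in\FF).
\end{equation}

The range and gangster constraints give $Y_{0p}=Y_{pp}$, which is nonnegative if $Y\succeq0$. So, of the constraints $0\le Y\le1$ in \eqref{eq:DNN}, only $Y_{pq}\ge0$ for compatible pairs is needed. This is the redundancy behind \cite[Theorem 2.11]{GHILW}. By \eqref{eq:bary}, Slater's condition holds on $\VV$. Conic duality then provides a \emph{certificate}: a pair of symmetric matrices, $N\ge0$ supported on compatible pairs and $G$ supported on gangster pairs, such that
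\[
S:=L-p^*E_{00}-N-G\quad\text{is positive semidefinite on }\VV .
\]
For $Y\in\FF$ we have
\begin{equation}\label{eq:slack}
\ip NY+\ip SY=\ip LY-p^*,
\end{equation}
and both terms on the left are nonnegative. For compatible $p,q$, let
\[
\delta_{pq}=\min\{\ip LY:\ Y\in\FF,\ Y_{0p}=Y_{0q}=1\}-p^*.
\]
The following lemma reduces estimates for a certificate to estimates for $\delta_{pq}$.

\begin{lemma}\label{lem:rect}
Let $n\ge3$. Let $\omega_{ia}=\rho_i+\rho'_a$ with $\rho\ge r$ and $\rho'\ge0$, and let $\bar\omega$ be the mean of $\omega$ over the cells. If $\delta_{pq}\le\omega_p+\omega_q$ for all compatible pairs, then some certificate satisfies
\[
|(N+G)_{pq}|=O(\omega_p+\omega_q+\bar\omega)\quad\text{for all cells }p,q.
\]
\end{lemma}

\begin{proof}
Take any certificate. Let $p=ia$ and $q=jb$ be compatible, and put $w=\omega_p+\omega_q$. Let $Y$ attain $\delta_{pq}$, and put
\[
y=Ye_0,\qquad u=e_{ia}+e_{jb}-e_{ib}-e_{ja},\qquad y'=y-u.
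\]
Every $v\in\range Y$ has $v_p=v_q=v_0$ and vanishes on the other cells of rows $i,j$. Exchanging these two rows thus maps $v$ to $v-v_0u$, and maps $Y$ to $Y'=Y-yy^T+y'y'^T\in\FF$. Since $\alpha(u)\le2w$, we get
\[
\ip L{Y'}=\ip LY-L(u,y+y')\le p^*+5w.
\]
Apply \eqref{eq:slack} to $Y\succeq yy^T$ and to $Y'\succeq y'y'^T$. It shows that $N_{ia,jb}$, $N_{ib,ja}$, $S(y,y)$ and $S(y',y')$ are $O(w)$. This proves the claim for $N$. It also gives $N(u,u)=O(w)$ and $0\le S(u,u)\le2S(y,y)+2S(y',y')=O(w)$. As $L(u,u)=O(w)$, we obtain
\begin{equation}\label{eq:H}
H_{ij,ab}:=G_{ia,ib}+G_{ja,jb}+G_{ia,ja}+G_{ib,jb}=-\tfrac12G(u,u)=O(\rho_i+\rho_j+\rho'_a+\rho'_b).
\end{equation}

It remains to choose $G$. Store its entries in the $n\times\binom n2$ matrix $G^{\rm r}_{i,ab}=G_{ia,ib}$ and the $\binom n2\times n$ matrix $G^{\rm c}_{ij,a}=G_{ia,ja}$. Define $K$ by $(K\psi)_{ij}=\psi_i+\psi_j$, so that $H=KG^{\rm r}+G^{\rm c}K^T$. For $\Psi\in\mathbb R^{n\times n}$, replace $(G^{\rm r},G^{\rm c})$ by $(G^{\rm r}+\Psi K^T,\,G^{\rm c}-K\Psi)$. This preserves $H$, and changes $G(v,v)$ by
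\[
2\sum_{i,a}\Psi_{ia}v_{ia}\Bigl(\sum_bv_{ib}-\sum_jv_{ja}\Bigr),
\]
which is zero on $\VV$. So we still have a certificate.

Define a left inverse of $K$ by $(K_\rho\varphi)_i=\frac12(\varphi_{ij}+\varphi_{ik}-\varphi_{jk})$, where $j,k$ are the two indices other than $i$ with the smallest values of $\rho$. These values are at most $\sum_l\rho_l/(n-2)\le3\bar\omega$. Define $K_{\rho'}$ in the same way. With $\Psi=K_\rho G^{\rm c}$, the new matrices are
\[
G^{\rm r}=K_\rho H,\qquad G^{\rm c}=(H-KK_\rho H)K_{\rho'}^T .
\]
The claim now follows from \eqref{eq:H}.
\end{proof}

\begin{cor}\label{cor:coarse}
Let $n\ge3$. Some certificate has $|G_{pq}|=O(\Gamma)$ for all $p,q$. Every certificate has $\|N\|_1\le2n^2\Gamma$, and $\sum_qN_{pq}\le n\Gamma$ for all $p$.
\end{cor}

\begin{proof}
By \eqref{eq:range}, the right side of \eqref{eq:slack} is at most $2\Gamma$. So Lemma \ref{lem:rect} applies with $\rho_i=\Gamma$ and $\rho'=0$. For the other two claims, insert into \eqref{eq:slack} the barycenter and then the barycenter of the permutations that use $p$. At a compatible pair $(p,q)$ their entries are $1/(n(n-1))$ and $1/(n-1)$, respectively.
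\end{proof}

\subsection{Fixing an Assignment}

Fixing a cell $p$ leaves a problem of order $n-1$ with cost $L'=\iota^TL\iota$. Here $\iota$ extends a vector $v$ by $v_0$ at $p$, and by zeros in the rest of the row and column of $p$. The remaining loads are loads for $L'$. If $Y'$ is feasible for the smaller relaxation, then $\iota Y'\iota^T\in\FF$ and its $(0,p)$ entry is one.

A permutation can be made to use $p$ by one exchange. This operation is not linear in $X$, so it cannot be applied to a general $Y\in\FF$. We replace it by a linear map and a positive semidefinite correction. The result is not feasible, but Corollary \ref{cor:coarse} suffices to pay for its errors.

\begin{prop}\label{prop:fix}
Let $n\ge4$, and let $L'$ arise by fixing $p=ia$. Then
\[
p^*(L')\le p^*(L)+O(r_i+r'_a+\Gamma/n).
\]
\end{prop}

\begin{proof}
Assume $p=nn$ and put $m=n-1$. The indices $k,l,b,c$ range over $1,\dots,m$. We write $\approx$ for equality up to $O(\Gamma/n)$. Let $(N,G)$ be the certificate of Corollary \ref{cor:coarse} for $L'$, and put $\widehat L=L'-p^*(L')E_{00}$. Let $Y$ be optimal for $L$, and write $Y=\E\,yy^T$ with a Gaussian vector $y\in\VV$.

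\paragraph{Step 1: a test matrix.}
In $\mathbb R^{m^2+1}$ put
\[
R_k=\frac1m\sum_ce_{kc},\qquad C_b=\frac1m\sum_le_{lb},\qquad U=\frac1{m^2}\sum_{l,c}e_{lc},\qquad f_{lc}=e_{lc}-R_l-C_c+U .
\]
Let $\eta$ be $y$ with the cells of row $n$ and column $n$ deleted, and set
\[
v=\eta+\sum_ky_{kn}R_k+\sum_by_{nb}\Bigl(C_b+U+\frac2me_0\Bigr).
\]
With $z=\sum_ky_{kn}=\sum_by_{nb}$, all row and column sums of $v$ equal $y_0+2z/m=v_0$. Those of $f_{lc}$ are zero. Put
\[
x_b=Y_{0,nb},\qquad \zeta=\sum_bx_b=\sum_kY_{0,kn}\le1,\qquad \mu_{blc}=\frac{Y_{nb,lc}}m,\qquad \mu'_{klc}=\frac{Y_{kn,lc}}m .
\]
Writing $[f]=ff^T$, define
\begin{equation}\label{eq:test}
W=\E[v]+\sum_{b,l,c}\mu_{blc}[f_{lb}-f_{lc}]+\sum_{k,l,c}\mu'_{klc}[f_{kc}-f_{lc}]+\frac\zeta{m^2}\sum_{l,c}[f_{lc}].
\end{equation}
Then $W\succeq0$, and its range lies in the space $\VV$ of order $m$. Hence
\begin{equation}\label{eq:testineq}
\ip{\widehat L}W\ge\ip GW+\ip NW .
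\end{equation}
We note that $\mu_{blb}=0$, and that
\begin{equation}\label{eq:marg}
\sum_c\mu_{blc}=\frac{x_b-Y_{nb,ln}}m,\qquad \sum_l\mu_{blc}=\frac{x_b}m\quad(c\ne b).
\end{equation}
So the $(b,l)$-marginal and the $(b,c)$-marginal of $\mu$ are at most $x_b/m$, and each is within $1/m$ of this array in $\ell_1$-norm. The transposed statements hold for $\mu'$.

\paragraph{Step 2: $\ip GW\approx0$.}
The entries of $G$ are $O(\Gamma)$ and lie on gangster pairs. Thus $G(R_k,C_b)\approx0$, and
\[
G(C_b,e_{lc})=\frac{G_{lb,lc}}m\approx0\quad(c\ne b),\qquad G(U,e_{lc})=\frac{G(C_c+R_l,e_{lc})}m\approx0,
\]
with the transposed formula for $G(R_k,e_{lc})$. Also $\E\,G(\eta,\eta)=0$ and $\E(zy_{lc})/m=\sum_b\mu_{blc}=\sum_k\mu'_{klc}$. Expanding $v$ therefore gives $\E\,G(v,v)\approx Q+Q'$, where
\[
Q=2\sum_{b,l,c}\mu_{blc}\bigl(G_{lb,lc}+G(C_c,e_{lc})\bigr)+\sum_bx_bG(C_b,C_b)
\]
and $Q'$ is the same expression with rows and columns interchanged. For $c\ne b$ and $u=f_{lb}-f_{lc}=e_{lb}-C_b-e_{lc}+C_c$,
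\[
G(u,u)\approx-2G_{lb,lc}-2G(C_c,e_{lc})-2G(C_b,e_{lb})+G(C_b,C_b)+G(C_c,C_c).
\]
By \eqref{eq:marg}, the second term of \eqref{eq:test} thus contributes $\approx-Q+\frac\zeta m\sum_cG(C_c,C_c)$. Likewise the third contributes $\approx-Q'+\frac\zeta m\sum_lG(R_l,R_l)$. Finally,
\[
G(f_{lc},f_{lc})\approx-2G(R_l+C_c,e_{lc})+G(R_l,R_l)+G(C_c,C_c),
\]
so the fourth contributes $\approx-\frac\zeta m\sum_lG(R_l,R_l)-\frac\zeta m\sum_cG(C_c,C_c)$. The four contributions cancel.

\paragraph{Step 3: $\ip NW\ge-O(\Gamma/n)$.}
The map $y\mapsto v$ has nonnegative coefficients and $Y\ge0$, so $\E\,N(v,v)\ge0$. Since $N\ge0$ vanishes on any two cells in one row or column,
\[
N(u,u)\ge-2N(C_b,C_c),\qquad N(f_{lc},f_{lc})\ge-2N(R_l+C_c,U).
\]
Moreover $\sum\mu_{blc}N(C_b,C_c)\le\sum_bx_bN(C_b,U)$ by \eqref{eq:marg}, and similarly for $\mu'$. Corollary \ref{cor:coarse} gives $N(e_q,U)\le\Gamma/m$ for every cell $q$. This proves the claim.

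\paragraph{Step 4: the cost.}
By \eqref{eq:range}, $|\widehat L_{00}|\le\Gamma$. So \eqref{eq:alpha} holds for $\widehat L$ and all vectors, once we include the index $0$ in $\alpha(\cdot)$ with $\alpha_0=2\Gamma$. Each of $R_k$, $C_b$, $U$, $e_0/m$ has $\alpha(\cdot)\le2\Gamma/m$ and $\ell_1$-norm at most one. For the cells $q$ of row or column $n$, $\E(y_q\eta)$ is $Y_{0q}$ times a substochastic vector. Over these cells, $\sum_qY_{0q}\le2$ and $\sum_{q,q'}Y_{qq'}\le4$. Hence $\E\,\widehat L(v,v)\approx\E\,\widehat L(\eta,\eta)$.

Next, $\alpha(f_{lb}-f_{lc})\le2r_l+2\Gamma/m$, and the $l$-marginal of $\mu$ is at most $1/m$. So the second term of \eqref{eq:test} has cost $\approx0$. The same argument covers the third term, using $r'_c$, and the fourth. Therefore
\[
\ip{\widehat L}W\approx\E\,L(\iota\eta,\iota\eta)-p^*(L').
\]
Now $\iota\eta-y=y_0e_p-\sum_qy_qe_q$, with $q$ in row or column $n$. For these $q$, and for $q=0$, both $\E(y_qy)$ and $\E(y_q\iota\eta)$ are $Y_{0q}$ times a substochastic vector. Thus
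\[
\E\,L(\iota\eta,\iota\eta)-p^*(L)=\E\,L(\iota\eta-y,\iota\eta+y)\le2\alpha_p+2\sum_q\alpha_qY_{0q}\le4(r_n+r'_n).
\]
Inserting Steps 2 to 4 into \eqref{eq:testineq} completes the proof.
\end{proof}

\subsection{Optimal Multipliers for the Main Model}

From now on $n\ge5$, $\Gamma>0$ and $|L_{00}|\le\Gamma$. Let $D$ be the diagonal matrix with entries
\begin{equation}\label{eq:D}
d_0=1,\qquad d_{ia}=\frac12+\frac{n(r_i+r'_a)}{2\Gamma}.
\end{equation}
Over the cells, $d_p$ has mean one and $\frac12\le d_p\le\frac{n+1}2$. The diagonal of each $Y\in\FF$ is stochastic, so $\ip DY=\tr Y=n+1$. For $M\in\{I,D\}$ put
\[
\WW=\{W\succeq0:\ \range W\subseteq\VV,\ \ip MW=n+1\}.
\]
Then $\FF=\WW\cap\YY$, and our main model is
\begin{equation}\label{eq:main}
p^*=\min\{\ip LY:\ Y=W,\ W\in\WW,\ Y\in\YY\}.
\end{equation}
For $M=I$ it is the model of \cite{GHILW}. Its Lagrangian and dual functional are
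\[
\LL(W,Y,Z)=\ip LY+\ip Z{Y-W},\qquad g(Z)=\phi(Z)-\max_{W\in\WW}\ip ZW,
\]
where $\phi(Z)=\min_{Y\in\YY}\ip{L+Z}Y$. We always have $g(Z)\le p^*$, and $Z$ is an \emph{optimal multiplier} if equality holds.

\begin{theorem}\label{thm:mult}
There is a certificate for which $\Lambda=p^*E_{00}+N+G\in\ZZ_0$ satisfies
\begin{equation}\label{eq:size}
|\Lambda_{00}|=O(\Gamma),\qquad |\Lambda_{pq}|=O\Bigl(\frac\Gamma n(d_p+d_q)\Bigr)\ \text{ for all cells }p,q,\qquad \|\Lambda\|_1=O(n^2\Gamma).
\end{equation}
The matrix $Z^*=\Lambda-L\in\ZZ_A$ is an optimal multiplier for \eqref{eq:main}.
\end{theorem}

\begin{proof}
Two applications of Proposition \ref{prop:fix} give $\delta_{pq}=O(\Gamma(d_p+d_q)/n)$. Apply Lemma \ref{lem:rect} with $\omega_p$ a large constant multiple of $\Gamma d_p/n$. This gives the second bound, and \eqref{eq:range} gives the first. Each cell lies in $2(n-1)$ gangster pairs and $\sum_pd_p=n^2$, so $\|G\|_1=O(n^2\Gamma)$. Corollary \ref{cor:coarse} bounds $\|N\|_1$. Finally, $\ip\Lambda Y\ge p^*$ on $\YY$ and $\ip{L-\Lambda}W\ge0$ on $\WW$. Hence $g(Z^*)\ge p^*$.
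\end{proof}

\section{The Scaled \rPRSM\ Algorithm}\label{sec:alg}

\subsection{Outline and Convergence}

Write $\|Y\|_M=\|M^{1/2}YM^{1/2}\|$. With $M=I$, the first four updates below are those of \cite[Algorithm 3.1]{GHILW}. The fifth only records a multiplier for bounding.

\begin{algo}[scaled \rPRSM]\label{alg}
Choose $M\in\{I,D\}$, $\gamma\in(0,1)$, $\beta>0$, a symmetric $Y^0$, and $Z^0\in\ZZ_A$. For $k=0,1,\dots$ set
\begin{align*}
W^{k+1}&=\argmin_{W\in\WW}\ \LL(W,Y^k,Z^k)+\tfrac\beta2\|Y^k-W\|_M^2,\\
Z^{k+\frac12}&=Z^k+\gamma\beta\,\PP\bigl(M(Y^k-W^{k+1})M\bigr),\\
Y^{k+1}&=\argmin_{Y\in\YY}\ \LL(W^{k+1},Y,Z^{k+\frac12})+\tfrac\beta2\|Y-W^{k+1}\|_M^2,\\
Z^{k+1}&=Z^{k+\frac12}+\gamma\beta\,\PP\bigl(M(Y^{k+1}-W^{k+1})M\bigr),\\
T^{k+1}&=Z^{k+\frac12}+\beta M(Y^{k+1}-W^{k+1})M .
\end{align*}
\end{algo}

Multiply the primal matrices on both sides by $M^{1/2}$, and $L$ and the multipliers by $M^{-1/2}$. This substitution commutes with $\PP$ and preserves $\LL$ and $g$. It turns Algorithm \ref{alg} into the iteration with $M=I$ for two other compact convex sets. The proofs in this subsection apply to any such sets that admit an optimal multiplier in $\ZZ_A$, so we write them for $M=I$. In general, primal norms become $\|\cdot\|_M$ and dual norms become $\|\cdot\|_{M^{-1}}$.

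We adapt the energy of \cite{HLWY} to the restricted update. For $\widehat W\in\WW$ and $\widehat Z\in\ZZ_A$ let
\begin{align*}
\Phi_k&=\frac\beta2\Bigl(\|Y^k-\widehat W\|^2-\gamma\|\PP(Y^k-\widehat W)\|^2\Bigr)+\frac1{4\gamma\beta}\bigl\|Z^k-\widehat Z+\gamma\beta\,\PP(Y^k-\widehat W)\bigr\|^2,\\
\Delta_k&=\frac{\beta(1-\gamma)}2\Bigl(\|Y^k-W^{k+1}\|^2+\|Y^{k+1}-W^{k+1}\|^2\Bigr).
\end{align*}
Then $\Phi_k$ is a positive definite quadratic form in $(Y^k-\widehat W,Z^k-\widehat Z)$, and
\begin{equation}\label{eq:Phi0}
\Phi_0\le\frac\beta2\|Y^0-\widehat W\|^2+\frac1{2\gamma\beta}\|Z^0-\widehat Z\|^2 .
\end{equation}

\begin{lemma}\label{lem:energy}
For all $k\ge0$,
\begin{equation}\label{eq:energy}
\LL(W^{k+1},Y^{k+1},\widehat Z)-\phi(T^{k+1})+\ip{T^{k+1}}{\widehat W}\le\Phi_k-\Phi_{k+1}-\Delta_k .
\end{equation}
If $\widehat W\in\FF$, then
\begin{equation}\label{eq:drift}
\Phi_{k+1}+\Delta_k\le\Phi_k+\ip L{\widehat W}-g(\widehat Z).
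\end{equation}
\end{lemma}

\begin{proof}
Put $U=Z^k+\beta(Y^k-W^{k+1})$. The optimality conditions of the two subproblems read
\begin{equation}\label{eq:sub}
\ip U{W^{k+1}}=\max_{W\in\WW}\ip UW,\qquad \ip{L+T^{k+1}}{Y^{k+1}}=\phi(T^{k+1}).
\end{equation}
So the left side of \eqref{eq:energy} is at most
\[
\ip{U-\widehat Z}{W^{k+1}-\widehat W}-\ip{T^{k+1}-\widehat Z}{Y^{k+1}-\widehat W}.
\]
We evaluate this entry by entry. Let $y,\beta z,a,b$ be corresponding entries of $Y^k-\widehat W$, $Z^k-\widehat Z$, $Y^k-W^{k+1}$ and $Y^{k+1}-W^{k+1}$. An entry off the arrow contributes $\beta$ times
\begin{multline*}
(z+a)(y-a)-(z+\gamma a+b)(y-a+b)\\
=\frac{1-\gamma}2\bigl(y^2-(y-a+b)^2-a^2-b^2\bigr)+\frac{(z+\gamma y)^2-(z+\gamma y+2\gamma b)^2}{4\gamma}.
\end{multline*}
On the arrow $z=0$, and the contribution is $\beta$ times
\[
a(y-a)-b(y-a+b)=\tfrac12\bigl(y^2-(y-a+b)^2-a^2-b^2\bigr).
\]
Summing gives \eqref{eq:energy}. For \eqref{eq:drift}, use $\LL(W^{k+1},Y^{k+1},\widehat Z)\ge g(\widehat Z)$ and $\phi(T^{k+1})\le\ip{L+T^{k+1}}{\widehat W}$.
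\end{proof}

\begin{theorem}\label{thm:conv}
In Algorithm \ref{alg}, $W^k$ and $Y^k$ converge to a common optimal solution of \eqref{eq:DNN}. Also $Z^k$ and $T^k$ converge to a common optimal multiplier in $\ZZ_A$.
\end{theorem}

\begin{proof}
Use \eqref{eq:drift} with an optimal $\widehat W$ and with $\widehat Z=Z^*$ from Theorem \ref{thm:mult}. It shows that $(Y^k,Z^k)$ is bounded and $\Delta_k\to0$. Let $(Y^\infty,Z^\infty)$ be a cluster point. Then $Y^\infty\in\FF$ and $Z^\infty\in\ZZ_A$. Passing to the limit in \eqref{eq:sub} gives $g(Z^\infty)=\ip L{Y^\infty}$. With this pair as $(\widehat W,\widehat Z)$, the sequence $\Phi_k$ is nonincreasing and has a subsequence tending to zero. So $\Phi_k\to0$, and the claims follow.
\end{proof}

\begin{remark}
For $M=I$ this recovers \cite[Theorem 3.2]{GHILW}. The argument given there identifies the arrows of $Y^{k+1}$ and $W^{k+1}$, which presumes that these entries are never clipped to $[0,1]$. The proof above does not need this.
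\end{remark}

\subsection{Implementation Details}

Let the columns of $V$ be an orthonormal basis of $M^{1/2}\VV$. Then $W^{k+1}=M^{-1/2}VRV^TM^{-1/2}$, where $R$ is the projection of
\[
V^T\bigl(M^{1/2}Y^kM^{1/2}+\tfrac1\beta M^{-1/2}Z^kM^{-1/2}\bigr)V
\]
onto $\{R\succeq0:\tr R=n+1\}$. The matrix $Y^{k+1}$ is the entrywise projection of $W^{k+1}-\frac1\beta M^{-1}(L+Z^{k+\frac12})M^{-1}$ onto $\YY$. The maximum in $g$ equals $(n+1)\lambda_{\max}(V^TM^{-1/2}ZM^{-1/2}V)$. Thus a scaled iteration, like an unscaled one, needs one eigenvalue decomposition of order $(n-1)^2+1$.

\subsection{Bounding}

Every $Y\in\FF$ has $\|Y\|_1=(n+1)^2$. We therefore measure the error of a pair $(W,Z)$ by
\[
\gap(W,Z)=\min_{Y\in\FF}\Bigl\{\ip LY+\frac\Gamma{(n+1)^2}\|Y-W\|_1\Bigr\}-g(Z),
\]
and call the pair an \emph{$\epsilon$-solution} if $\gap(W,Z)\le\epsilon\Gamma$. In that case $g(Z)\ge p^*-\epsilon\Gamma$, and $g(Z)$ is a valid lower bound for the \QAP. Moreover, $W$ is within relative $\ell_1$-distance $\epsilon$ of a feasible matrix of value at most $p^*+\epsilon\Gamma$.

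We use the starting point of \cite{GHILW} and the averaged iterates:
\begin{equation}\label{eq:start}
Y^0=\widehat Y,\qquad Z^0=\PP L-L,\qquad \overline W^k=\frac1k\sum_{j=1}^kW^j,\qquad \overline T^k=\frac1k\sum_{j=1}^kT^j .
\end{equation}

\begin{theorem}\label{thm:main}
Let $\kappa=1$ if $M=D$, and let $\kappa=\max_pd_p\le\frac{n+1}2$ if $M=I$. With \eqref{eq:start}, for all $\gamma\in(0,1)$, $\beta>0$ and $k\ge1$,
\[
\gap(\overline W^k,\overline T^k)\le\frac{\beta(n+1)^2}k+O\Bigl(\frac{\kappa n\Gamma^2}{\gamma\beta k}\Bigr).
\]
In particular, $\beta=\Gamma\sqrt{\kappa/n}$ yields an $\epsilon$-solution after $O(n^{3/2}/(\gamma\epsilon))$ iterations if $M=D$, and after $O(n^2/(\gamma\epsilon))$ iterations if $M=I$.
\end{theorem}

\begin{proof}
Let $E$ be symmetric with entries of absolute value at most $\Gamma/(n+1)^2$. Then $L+E$ has loads $r_i+\Gamma/n$ and $r'_a+\Gamma/n$. Their total is $3\Gamma$, and their weights \eqref{eq:D} are at most $2d_p$. Theorem \ref{thm:mult}, applied to $L+E$, therefore gives a matrix $\Lambda$ satisfying \eqref{eq:size}. Put $\widehat Z=\Lambda-L\in\ZZ_A$. For $W\in\WW$ and $Y\in\YY$,
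\[
\LL(W,Y,\widehat Z)=\ip\Lambda Y+\ip{L-\Lambda}W\ge p^*(L+E)-\ip EW .
\]
Let $\widehat W$ maximize $\ip{\overline T^k}{\cdot}$ over $\WW$. Summing \eqref{eq:energy} and using the concavity of $\phi$, we get
\begin{equation}\label{eq:erg}
p^*(L+E)-\ip E{\overline W^k}-g(\overline T^k)\le\Phi_0/k .
\end{equation}

We bound $\Phi_0$ by \eqref{eq:Phi0}. After scaling, $Y^0$ and $\widehat W$ are positive semidefinite with trace $n+1$. Hence $\|Y^0-\widehat W\|_M^2\le2(n+1)^2$. Next, \eqref{eq:load} gives $|L_{pq}|\le\alpha_p\le2\Gamma d_p/n$, and with $y=\hat y$ it gives $\sum_q|L_{pq}|\le n\alpha_p$. So $\PP L$ satisfies \eqref{eq:size}, and so does $\Theta=\widehat Z-Z^0=\Lambda-\PP L$. Since $d_p\ge\frac12$,
\[
\|\Theta\|_{D^{-1}}^2=\Theta_{00}^2+\sum_{p,q}\frac{\Theta_{pq}^2}{d_pd_q}\le O(\Gamma^2)+O\Bigl(\frac\Gamma n\Bigr)\|\Theta\|_1=O(n\Gamma^2).
\]
In the same way $\|\Theta\|^2=O(n\Gamma^2\max_pd_p)$. Thus $\Phi_0\le\beta(n+1)^2+O(\kappa n\Gamma^2/(\gamma\beta))$, uniformly in $E$. By the minimax theorem, the maximum over $E$ of the left side of \eqref{eq:erg} is $\gap(\overline W^k,\overline T^k)$.
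\end{proof}

\begin{remark}
Suppose that all assignments have integer cost and that the relaxation is exact. With $M=D$ and $\beta=\Gamma/\sqrt n$, the number $\lceil g(\overline T^k)\rceil$ is then the optimal value of the \QAP\ after $O_\gamma(n^{3/2}\Gamma)$ iterations.
\end{remark}

\section{Worst-Case Instances for \rPRSM}\label{sec:worst}

We now construct instances with two features. A pair with a small gap lies close to the starting point, which forces the method to move slowly. Yet reducing this gap by a constant factor requires a long move in both the primal and the dual variable. Throughout this section $M=I$.

\subsection{The Instances}

Let $\ell,h\ge1$ be integers with $t:=h(2\ell+3)\le n/3$. Put $\tau=(3/4)^\ell$ and
\[
\lambda_j=\frac{3j^2+4}{4j^2+4},\qquad \mu_0=1,\qquad \mu_j=\lambda_1\cdots\lambda_j\le e^{\pi^2/18}\Bigl(\frac34\Bigr)^j\le2\Bigl(\frac34\Bigr)^j .
\]
Write $\bar s=1-s$. In the $2\ell+3$ variables $u,u',z_0,\dots,z_\ell,z'_0,\dots,z'_{\ell-1}$, define
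\[
F=8uu'+4(u+u')\bar z_0+\sum_{j=1}^\ell\mu_{j-1}\bigl(2z_{j-1}\bar z_j+j^2\chi_j^2\bigr),\qquad \chi_j=z_{j-1}+z'_{j-1}-\tfrac32z_j .
\]
Each facility $i$ has the two \emph{literals} $s_i=\sum_{a>t}X_{ia}$ and $\bar s_i=\sum_{a\le t}X_{ia}$. Use $s_1,\dots,s_t$ as the variables of $h$ disjoint copies $F_1,\dots,F_h$ of $F$. The objective is
\begin{equation}\label{eq:inst}
\frac1h(F_1+\dots+F_h)+\frac\tau4\Bigl(1-\frac{\tr X}n\Bigr).
\end{equation}
Expanding in the $\bar s_i$ gives data $A,B,C$ as in \eqref{eq:L}, with $B_{ab}=1$ for $a,b\le t$ and $B_{ab}=0$ otherwise. It also gives a constant, which we store in $L_{00}$ and which does not affect the iterates. On $\VV$, the form $L(y,y)$ is \eqref{eq:inst} homogenized by $y_0$.

The coefficients of $F$ have absolute sum $O(1)$. So the part of $A$ belonging to one copy has $\ell_1$-norm $O(1/h)$, and $\|\PP L\|^2=O(t^2/h)$. For a large absolute constant $K_0\ge1$, the numbers
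\begin{equation}\label{eq:instload}
r_i=r'_i=K_0/h\quad(i\le t),\qquad r_i=r'_i=K_0/n\quad(i>t)
\end{equation}
are loads, with $\max\{4,|L_{00}|\}\le\Gamma=O(\ell)$. Each term of $F$ is a nonnegative multiple of a square or of a product of two literals. Therefore
\begin{equation}\label{eq:instlow}
\ip LY\ge\frac\tau4\Bigl(1-\frac1n\sum_iY_{0,ii}\Bigr)\ge0\qquad(Y\in\FF).
\end{equation}
The identity permutation has cost zero. Hence $p^*=0$ and the relaxation is exact.

\subsection{Two Comparison Points}

\begin{lemma}\label{lem:near}
There are $\widehat W\in\FF$ and $\widehat Z\in\ZZ_A$ with
\[
\|\widehat W\|=O(1),\qquad \|L+\widehat Z\|^2=O(tn/h),\qquad \ip L{\widehat W}-g(\widehat Z)\le3\tau .
\]
\end{lemma}

\begin{proof}
Let $\widehat W$ be the barycenter of the permutations that preserve $\{1,\dots,t\}$. Then $\ip L{\widehat W}\le\tau/4$, and \eqref{eq:bary} for the two blocks gives $\|\widehat W\|^2=11$.

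Direct evaluation at $0/1$ values gives
\begin{align*}
8uu'+4(u+u')\bar z_0+z_0&=(2u+2u'-z_0)^2,\\
\lambda_jz_j-z_{j-1}+2z_{j-1}\bar z_j+j^2\chi_j^2&=\frac{j^2}{j^2+1}\Bigl(z'_{j-1}\bar z_j+\Bigl(j\chi_j-\frac{z_j-z_{j-1}}j\Bigr)^2\Bigr),\\
1-z_\ell&=\bar z_\ell^{\,2}.
\end{align*}
Add these with weights $1$, $\mu_{j-1}$ and $\mu_\ell$. Two quadratics that agree at all $0/1$ values differ by a combination of the products $s\bar s$. We thus obtain a polynomial identity
\[
F+\mu_\ell=(\text{a sum of squares})+F^\circ,\qquad F^\circ=\sum_j\nu_jz'_{j-1}\bar z_j+\sum_sc_s\,s\bar s,
\]
where $s$ runs over the variables, $\nu_j\ge0$, and $\sum\nu_j+\sum|c_s|=O(\sum_jj^2\mu_{j-1})=O(1)$.

Let $\Lambda$ be the matrix of the form $-\mu_\ell y_0^2+\frac1h(F_1^\circ+\dots+F_h^\circ)$, with each literal written as its sum of cells. Then $\Lambda\in\ZZ_0$, it is nonnegative on compatible pairs, and $\|\Lambda\|^2=O(tn/h)$. Put $\widehat Z=\Lambda-L$. Then $\phi(\widehat Z)=-\mu_\ell\ge-2\tau$. For $W\in\WW$ we have $2W_{0p}\le W_{00}+W_{pp}$, and so
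\[
-\ip{\widehat Z}W\ge\frac\tau4\Bigl(W_{00}-\frac1n\sum_iW_{0,ii}\Bigr)\ge-\frac\tau4 .
\]
Hence $g(\widehat Z)\ge-9\tau/4$.
\end{proof}

\begin{lemma}\label{lem:far}
If $\|L+Z\|\le n/(2\sqrt h)$, then $g(Z)\le-\tau/8$.
\end{lemma}

\begin{proof}
We use a signed measure of mass one on the permutations, in the manner of the pseudo-expectations of sum-of-squares lower bounds. We write $\int$ for its integral.

\paragraph{Step 1: one copy of $F$.}
Let $z_\ell$ be a fair bit. Generate $(z_{j-1},z'_{j-1})$ from its parent $z_j$ for $j=\ell,\dots,1$, and then $(u,u')$ from its parent $z_0$. A parent equal to $0$ produces $(0,0)$. A parent equal to $1$ produces one outcome with weight $-1/8$ and each of the other three with weight $3/8$. The negative outcome is $(0,0)$ for $(z_{j-1},z'_{j-1})$, and is $(1,1)$ for $(u,u')$. Then
\[
\int z_0=\frac\tau2,\qquad \int uz_0=\int u'z_0=\frac\tau8,\qquad \int uu'=-\frac\tau{16},\qquad \int\chi_j^2=0,\qquad \int F=-\frac\tau2 .
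\]
Each pair has conditional mean linear in its parent. Its conditional covariance is the parent times $\frac3{16}\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$, and each parent has positive integral. By induction, $\int f^2\ge0$ for every affine $f$.

All means lie in $(0,\frac12]$. For distinct variables with $\{s,s'\}\ne\{u,u'\}$, the integral $\int ss'$ equals either the smaller of the two means or half of it. It follows that $uu'$ is the only product of two literals with a negative integral. Now take the product measure over the $h$ copies. Affine squares still have nonnegative integrals, and the only negative products are the $h$ copies of $uu'$.

\paragraph{Step 2: extension to permutations.}
Given $s_1,\dots,s_t$, choose uniformly a permutation with these values. Put $n'=n-t$ and $\sigma=\sum_{i\le t}s_i$. The facilities $j>t$ with $\bar s_j=1$ form a uniform $\sigma$-subset. Consider a product of literals of two distinct facilities, at least one of them beyond $t$. Its conditional mean is a positive multiple of one of
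\[
v\sigma,\quad v(n'-\sigma),\quad \sigma(\sigma-1),\quad \sigma(n'-\sigma),\quad (n'-\sigma)(n'-\sigma-1),
\]
where $v$ is a literal of a facility $i\le t$. Expand these using $\sigma(\sigma-1)=\sum_{i\ne j\le t}s_is_j$ and $n'-\sigma=n-2t+\sum_{i\le t}\bar s_i$. All coefficients are nonnegative, and each occurrence of $uu'$ can be paired with one of $uz_0$ or $u'z_0$. So all five integrals are nonnegative.

The conditional mean of $(s_j)_{j>t}$ is affine in $\sigma$. Its conditional covariance is $\sigma(n'-\sigma)$ times a fixed positive semidefinite matrix. Hence $\int f^2\ge0$ for every $f$ affine in $s_1,\dots,s_n$.

Given all of $s_1,\dots,s_n$, the permutation consists of two independent uniform bijections. By \eqref{eq:bary}, an affine function of $X$ has a conditional mean that is affine in $s$, and it has conditional variance
\[
\sum_{i<j}\frac{\bar s_i\bar s_j\|\xi'_i-\xi'_j\|^2}{t(t-1)}+\sum_{i<j}\frac{s_is_j\|\xi_i-\xi_j\|^2}{n'(n'-1)} .
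\]
Here $\xi'_i$ and $\xi_i$ are the centered coefficient vectors of row $i$ on the locations $a\le t$ and $a>t$. The integral of this variance is nonnegative, because in each copy
\[
\frac\tau{16}\|\xi_u-\xi_{u'}\|^2\le\frac\tau8\|\xi_u-\xi_{z_0}\|^2+\frac\tau8\|\xi_{u'}-\xi_{z_0}\|^2 .
\]

\paragraph{Step 3: the bound.}
We have shown that $\widetilde W=\int yy^T$ is positive semidefinite. It satisfies every affine equation that holds for all lifted permutations. So $\widetilde W\in\WW$, its gangster entries vanish, and its entries are at most one. Each copy of $F$ gives $2n'(n'-1)$ entries equal to $-\tau/(16n'(n'-1))$, and no other entry is negative. Let $\widetilde Y\in\YY$ be the entrywise positive part of $\widetilde W$. Since $n'-1\ge n/2$, we have $\|\widetilde Y-\widetilde W\|\le\tau\sqrt h/(4n)$. Also $\ip L{\widetilde W}\le-\tau/2+\tau/4$. Thus
\[
g(Z)\le\LL(\widetilde W,\widetilde Y,Z)=\ip L{\widetilde W}+\ip{L+Z}{\widetilde Y-\widetilde W}\le-\frac\tau4+\frac\tau8 .\qedhere
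\]
\end{proof}

\subsection{Lower Bounds on the Number of Iterations}

\begin{theorem}\label{thm:lower}
For each $\gamma\in(0,1)$ there is $\theta\in(0,\frac13]$ with the following property. Let $t\le\theta n$, and take any loads for \eqref{eq:inst} with $\Gamma\ge4$. Run Algorithm \ref{alg} from \eqref{eq:start} with $M=I$ and any $\beta>0$. If $k\le\theta n^2/(\tau\sqrt h)$, then
\[
\gap(W,Z)\ge\tau/8
\]
for every convex combination $W$ of the $W^j,Y^j$ and every convex combination $Z$ of the $Z^j,T^j$ with $j\le k$.
\end{theorem}

\begin{proof}
Use the pair of Lemma \ref{lem:near} in \eqref{eq:drift}. We have $\|Y^0\|^2=5$ and $\|L+Z^0\|^2=O(t^2/h)$. So, by \eqref{eq:Phi0}, all of $\Phi_0,\dots,\Phi_k$ and $\Delta_0,\dots,\Delta_{k-1}$ are at most
\[
\Xi:=\Phi_0+3k\tau=O_\gamma\Bigl(\beta+\frac{tn}{\beta h}+k\tau\Bigr).
\]
The definitions of $\Phi_j$ and $\Delta_j$, with $\|T^j-Z^j\|\le\beta\|Y^j-W^j\|$, now give
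\[
\|W\|^2=O_\gamma(1+\Xi/\beta),\qquad \|L+Z\|^2=O_\gamma(tn/h+\beta\,\Xi).
\]

If $\beta\le h^{-1/2}$, then $\|L+Z\|^2=O_\gamma(\theta n^2/h)$. For small $\theta$, Lemma \ref{lem:far} gives $\gap(W,Z)\ge-g(Z)\ge\tau/8$.

If $\beta\ge h^{-1/2}$, then $\|W\|^2=O_\gamma(\theta n^2)$. For small $\theta$, it follows that $\sum_{i,j}W_{ii,jj}\le n\|W\|\le n^2/8$. Let $Y\in\FF$. If $\sum_iY_{0,ii}\le n/2$, then $\ip LY\ge\tau/8$ by \eqref{eq:instlow}. Otherwise $Y\succeq0$ gives $\sum_{i,j}Y_{ii,jj}\ge n^2/4$, so that $\Gamma\|Y-W\|_1/(n+1)^2\ge1/8$. Since $g(Z)\le0\le\ip LY$, the claim follows.
\end{proof}

\begin{cor}\label{cor:tight}
Fix $\gamma\in(0,1)$. Let $\epsilon$ be small and $n/\log(1/\epsilon)$ be large, both in terms of $\gamma$. For each of the following statements there is an instance \eqref{eq:inst}, with loads, for which it holds for every $\beta>0$ and every averaging as in Theorem \ref{thm:lower}.
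\begin{enumerate}
\item With $M=I$, an $\epsilon$-solution requires $\Omega_\gamma\bigl(n^2/(\epsilon\log(1/\epsilon))\bigr)$ iterations.
\item With $M=D$, an $\epsilon$-solution requires $\Omega_\gamma\bigl(n^{3/2}/(\epsilon\sqrt{\log(1/\epsilon)})\bigr)$ iterations.
\end{enumerate}
\end{cor}

\begin{proof}
For Item 1, take $h=1$ and the loads \eqref{eq:instload}. For Item 2, take $h=\lfloor\theta n/(2\ell+3)\rfloor$ and let all loads equal $K_0/h$, so that $D=I$. In both cases $4\le\Gamma\le K_1\ell$, where $K_1$ depends only on $\gamma$. Let $\ell$ be the largest integer with $(3/4)^\ell>8K_1\epsilon\ell$. Then $\tau/8>\epsilon\Gamma$, $\ell=O(\log(1/\epsilon))$ and $\tau=O_\gamma(\epsilon\ell)$. Now apply Theorem \ref{thm:lower}.
\end{proof}

On the instance of Item 1, with the same loads, the scaled method needs only $O_\gamma(n^{3/2}/\epsilon)$ iterations by Theorem \ref{thm:main}. So the gain from scaling cannot be obtained by tuning the penalty parameter of the unscaled method.

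\section{Conclusion}

We have bounded every entry of an optimal multiplier of the \DNN\ relaxation in terms of the loads of the two assignments involved and the average load. This makes the convergence theorem for \rPRSM\ quantitative, and it identifies a scaling that lowers the worst-case dependence on the order from $n^2$ to $n^{3/2}$. Both exponents are exact.

A factor of at most $\log(1/\epsilon)$ remains between our upper and lower bounds. The rates concern averaged iterates. The lower bounds concern a fixed penalty parameter, the splitting \eqref{eq:main}, and the start \eqref{eq:start} without preprocessing of $L$. We have not tested the scaling numerically.

\end{document}
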